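\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb R}
\newcommand{\D}{\mathcal D}
\newcommand{\1}{\mathbf 1}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\sech}{sech}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{True Skewness of Random Samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A distribution is truly positively skewed if its Fr\'echet $p$-mean increases with $p$. We ask whether a large i.i.d.\ sample inherits this property for all $p>1$ at once. Consider a continuous density whose $p$-means have positive derivative, whose left tail is regular and not heavy, and whose right tail is asymptotically longer than its left by a factor $\rho\in(1,\infty]$. We prove that the sample is truly positively skewed with probability tending to one if and only if $\rho=\infty$. This covers the gamma and L\'evy distributions and the Weibull distribution with shape below $1/(1-\log2)$. If $\rho$ is finite and the density is log-concave, as for the right-skewed skew-normal distribution, the probability converges to a number in $(0,1)$ that we describe through the entropies of two Poisson processes. For a uniform sample of size $n$ the probability is $n^{-\theta+o(1)}$, where $\theta$ is the persistence exponent of the heat equation in dimension six.
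\end{abstract}

\maketitle
\tableofcontents

\section{Introduction}\label{S:intro}

\noindent The classical indicators of skewness compare two centers of a distribution, such as its mean and its median, and different pairs of centers can give opposite answers. Kovchegov \cite{K} proposed to compare a continuum of centers simultaneously.

\begin{definition}[Kovchegov \cite{K}]
Let $\D:=\{p\ge1:E|X|^{p-1}<\infty\}$. For $p\in\D$, the \textbf{$p$-mean} $\nu_p$ of a continuous random variable $X$ with a unique median is the solution of
$$E\big[\sgn(X-\nu_p)\,|X-\nu_p|^{p-1}\big]=0.$$
If $\D$ has non-empty interior and $\nu_p$ is strictly increasing on $\D$, then $X$ is \textbf{truly positively skewed}.
\end{definition}

In practice skewness is judged from data. For $p>1$, the $p$-mean of the empirical distribution of $x_1,\dots,x_n$ is the least-power location estimate $\hat\nu_p$, the minimizer of $a\mapsto\sum_i|x_i-a|^p$. As $p$ runs from $1$ to $\infty$, it travels from a sample median, through the sample mean, to the midrange.

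\begin{definition}
A data set is \textbf{truly positively skewed} if $\hat\nu_p$ is strictly increasing on $(1,\infty)$. We write $P_n$ for the probability that $n$ independent copies of $X$ form such a data set.
\end{definition}

\noindent This paper studies the following question.
\begin{quote}
\emph{Is a large sample from a truly positively skewed distribution itself truly positively skewed?}
\end{quote}

The law of large numbers controls $p$ only in compact subsets of the interior of $\D$. As $p\downarrow1$, a single observation can contribute as much to the derivative of $\hat\nu_p$ as all the others together. As $p\to\infty$, only a few extreme observations matter.

The two ends behave differently. Near $p=1$ an integrality argument shows that a single observation does no harm. For large $p$ the randomness can survive. Under the regularity conditions (C1)--(C3) of Section \ref{Ss:samples}, $P_n\to1$ exactly when the right tail is infinitely longer than the left (Theorem \ref{T:dichotomy}). For the skew-normal distribution with shape $\alpha>0$, the limit of $P_n$ exists and is less than $1$, yet it stays bounded away from $0$ as $\alpha\downarrow0$ (Corollary \ref{C:skewnormal}). Finally, we find the polynomial rate at which a uniform sample is truly skewed by chance (Theorem \ref{T:uniform}).

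\begin{remark}
In \cite{KNPW}, true positive skewness also requires the mode to lie below the $p$-means. A sample of distinct values has no mode, so we use the definition from \cite{K}.
\end{remark}

\subsection{Existing results}\label{Ss:existing}

For a continuous distribution, $d\nu_p/dp$ has the sign of
\begin{equation}\label{Delta}
\Delta(p):=E\big[\sgn(X-\nu_p)\,|X-\nu_p|^{p-1}\log|X-\nu_p|\big].
\end{equation}
The usual way to determine this sign is the following criterion.

\begin{theorem}[Kovchegov {\cite[Theorem 1 and (11), (24)]{K}}]\label{T:K}
Let $X$ have density $f$ and let $p\in\D$. If the law on $(0,\infty)$ with density proportional to $y^{p-1}f(\nu_p+y)$ strictly stochastically dominates the one with density proportional to $y^{p-1}f(\nu_p-y)$, then $\Delta(p)>0$.
\end{theorem}

This hypothesis is verified for every $p\in\D$ in \cite{K} for strictly decreasing densities and for gamma distributions. Kovchegov, Negr\'on, Pertel and Wang \cite{KNPW} verify it for the L\'evy distribution, the Weibull distribution with shape $k<1/(1-\log2)$, and the skew-normal distribution with shape $\alpha>0$.

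Three further points from \cite{KNPW} lead to our question. Under a moment condition, monotonicity of the $p$-means passes from a sequence of distribution functions to its uniform limit; we ask for the converse along empirical distributions. The $p$-means of a bounded variable tend to the midpoint of its support, which for a sample depends on only two observations. Also, discrete laws as simple as $\operatorname{Binomial}(2,1/3)$ fail to be truly positively skewed.

For a fixed data set, the limit of $\hat\nu_p$ as $p\downarrow1$ was identified by Jackson \cite{J}; see also \cite{TP}. We know of no earlier result on the probability that the whole curve $p\mapsto\hat\nu_p$ is monotone.

\section{Results}\label{S:results}

\subsection{Criteria for data sets}\label{Ss:data}

Let $x_1<\dots<x_n$ with $n\ge3$. We use the exponent $q=p-1>0$ and write $a_q:=\hat\nu_{q+1}$. This is the unique zero of the strictly decreasing function
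$$a\mapsto\Phi(a,q):=\sum_i\sgn(x_i-a)|x_i-a|^q .$$
It lies in $(x_1,x_n)$ and is continuous in $q$. For $1\le j\le n$, set
$$l_j:=(a_q-x_j)_+,\qquad r_j:=(x_{n+1-j}-a_q)_+,\qquad m_j:=\frac{x_j+x_{n+1-j}}2 .$$
Both $(l_j)$ and $(r_j)$ are non-increasing, and $\sum l_j^q=\sum r_j^q$. The empirical version of \eqref{Delta} is
$$D(q):=\sum_jr_j^q\log r_j-\sum_jl_j^q\log l_j,\qquad\text{where }0^q\log0:=0.$$
For $j<n/2$, we compare the total excess of the $j$ largest observations with the total shortfall of the $j$ smallest:
\begin{equation}\label{Tj}
T_j:=\sum_{i\le j}(x_{n+1-i}-x_{n-j})-\sum_{i\le j}(x_{j+1}-x_i)=2\sum_{i\le j}(m_i-m_{j+1}).
\end{equation}
Finally, for a summable non-negative sequence $w\ne0$, let $H(w)$ be the Shannon entropy of the probability vector $w/\sum w_j$.

\begin{proposition}\label{P:basic}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item If $D(q)\ne0$, then $a_{q'}-a_q$ has the sign of $(q'-q)D(q)$ for $q'$ near $q$. Hence $D>0$ on $(0,\infty)$ is sufficient for true positive skewness, and $D\ge0$ is necessary.
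\item $D(q)$ has the sign of $H(l^q)-H(r^q)$, where $l^q=(l_j^q)_j$ and $r^q=(r_j^q)_j$.
\item If $T_1<0$, then the data set is not truly positively skewed.
\end{enumerate}
\end{proposition}

\noindent The next criterion is designed for $p$ near $1$. It lets us ignore one observation, however close to $a_q$ it lies.

\begin{proposition}\label{P:median}
Fix $q>0$ and $y_*\in(0,1)$, and suppose that at most one observation satisfies $|x_i-a_q|\le y_*$. Let
$$\Psi(t):=\sum_{i:\,|x_i-a_q|>y_*}\sgn(x_i-a_q)\,|x_i-a_q|^t .$$
If $\Psi'>0$ and $|\Psi''|<(\Psi')^2$ on $[0,q]$, then $D(q)>0$.
\end{proposition}

\noindent Our last criterion is for $p\ge2$. Monotonicity of the quantile midpoints is a classical notion of skewness \cite{Doksum}, but the midpoints $m_j$ of a sample are too noisy to be monotone. The condition $T_j\ge0$ asks only that their running averages be monotone.

\begin{proposition}\label{P:outer}
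Let $q\ge1$ and $1\le J<K\le n/2$, with $x_K<a_q$. Suppose that
\begin{equation}\label{outer hyp}
T_j\ge0\ \text{ for }J\le j<K,\qquad\text{and either }J=1\text{ or }a_q<\min_{j\le J}m_j .
\end{equation}
\begin{enumerate}[label=(\alph*)]
\item If $m_1\ne m_2$ and $m_j\le a_q$ for $K<j\le n-K$, then $D(q)>0$.
\item In any case, with $M:=l_K\vee r_K$,
$$D(q)\ge\frac q2\sum_{j\le K}\frac{(l_j\wedge r_j)^{q-1}(l_j-r_j)^2}{l_j\vee r_j}-nM^q\Big(1+\log\frac{l_1\vee r_1}{l_K}\Big).$$
\end{enumerate}
\end{proposition}

\subsection{Samples from truly skewed distributions}\label{Ss:samples}

Let $X$ have density $f$, distribution function $F$ and quantile function $Q=F^{-1}$. We use three conditions.
\begin{enumerate}[label=(C\arabic*)]
\item The density is continuous and positive on a possibly infinite interval $(L,R)$ and vanishes elsewhere, $\D$ has non-empty interior, and $\Delta(p)\in(0,\infty]$ for every $p\in\D$.
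\item The function $s(u):=uQ'(u)$ is regularly varying at $0$ with index $\kappa\ge0$. That is, $s(vu)/s(u)\to v^\kappa$ as $u\downarrow0$, for every $v>0$.
\item The \textbf{tail ratio} $\rho:=\lim_{u\downarrow0}Q'(1-u)/Q'(u)$ exists and lies in $(1,\infty]$.
\end{enumerate}
Condition (C1) is true positive skewness with a non-vanishing derivative. Condition (C2) is a von Mises condition on the left tail. It gives $s(u)=O(u^{-\delta})$ for every $\delta>0$, so the negative part of $X$ has moments of all orders. The right tail may be heavy.

\begin{theorem}\label{T:dichotomy}
Assume \textup{(C1)--(C3)}.
\begin{enumerate}[label=(\alph*)]
\item If $\rho=\infty$, then $P_n\to1$.
\item If $\rho<\infty$, then $0<\liminf P_n\le\limsup P_n<1$. If in addition $\kappa=0$, then
$$1-\frac1\rho\le\liminf_{n\to\infty}P_n\le\limsup_{n\to\infty}P_n\le1-\frac1{1+\rho}.$$
\end{enumerate}
\end{theorem}

\begin{corollary}\label{C:examples}
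We have $P_n\to1$ for every gamma distribution (in particular every chi-squared distribution), for the L\'evy distribution, and for the Weibull distribution with shape $k<1/(1-\log2)$.
\end{corollary}

\noindent The L\'evy distribution has $p$-means only for $p<3/2$. Nevertheless, with high probability its sample $p$-means increase on all of $(1,\infty)$.

\begin{example}
Let $f$ be continuous, positive and strictly decreasing on a compact interval $[L,R]$. Then (C1)--(C3) hold with $\kappa=1$ and $\rho=f(L)/f(R)<\infty$. So even for a decreasing density, $P_n$ need not tend to $1$.
\end{example}

\subsection{The limiting probability for comparable tails}\label{Ss:limit}

Let $(\Gamma_j^-)_{j\ge1}$ and $(\Gamma_j^+)_{j\ge1}$ be the arrival times of two independent Poisson processes of rate one. Define
$$\tau_j^\pm:=\int_{\Gamma_1^\pm}^{\Gamma_j^\pm}v^{\kappa-1}\,dv,\qquad Z^\pm(\beta):=\sum_{j\ge1}e^{-\beta\tau_j^\pm},\qquad H^\pm(\beta):=H\big((e^{-\beta\tau_j^\pm})_j\big).$$
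Here $\beta>\beta_c$, where $\beta_c:=0$ if $\kappa>0$ and $\beta_c:=1$ if $\kappa=0$. When $\kappa=0$, the normalized weights have the Poisson--Dirichlet law with parameters $(1/\beta,0)$; see \cite{PY}. For $\rho\ge1$, let
$$\pi_\kappa(\rho):=P\big(H^-(\beta)>H^+(\rho\beta)\text{ for all }\beta>\beta_c\big).$$
Since $H^+$ is decreasing, $\pi_\kappa$ is non-decreasing.

\begin{theorem}\label{T:limit}
Assume \textup{(C1)--(C3)} with $\rho<\infty$. If $\kappa=0$, assume also that $f$ is log-concave. Then $P_n\to\pi_\kappa(\rho)\in(0,1)$.
\end{theorem}

\noindent The skew-normal density with shape $\alpha$ is proportional to $e^{-x^2/2}\int_{-\infty}^{\alpha x}e^{-t^2/2}\,dt$.

\begin{corollary}\label{C:skewnormal}
For the skew-normal distribution with shape $\alpha$,
$$\lim_{n\to\infty}P_n=\begin{cases}\pi_0\big(\sqrt{1+\alpha^2}\big)&\text{if }\alpha>0,\\ 0&\text{if }\alpha\le0.\end{cases}$$
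For $\alpha>0$ and $\rho=\sqrt{1+\alpha^2}$, the limit lies between $1-1/\rho$ and $1-1/(1+\rho)$. Moreover $\pi_0(1)>0$, so the limit jumps at $\alpha=0$.
\end{corollary}

\subsection{Uniform samples}\label{Ss:uniform}

Let $Y$ be the centered stationary Gaussian process with covariance $E[Y_tY_{t'}]=\sech^3((t-t')/2)$. Dembo and Mukherjee \cite[Lemma 1.1 and Remark 1.2]{DM} proved that there is a constant $\theta\in(0,\infty)$ such that
\begin{equation}\label{theta}
\lim_{T\to\infty}\frac1T\log P\Big(\inf_{[0,T]}Y\ge\delta_T\Big)=-\theta\qquad\text{whenever }\delta_T\to0 .
\end{equation}
In their notation $\theta=b_2$. They also showed that the solution of the heat equation on $\R^6$ started from white noise keeps its sign at a given point during $[1,T]$ with probability $T^{-\theta+o(1)}$.

\begin{theorem}\label{T:uniform}
If $X$ is uniformly distributed on an interval, then $P_n=n^{-\theta+o(1)}$.
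\end{theorem}

\begin{remark}
By \cite[Remark 1.2]{DM}, $\sqrt3\,b_0\le\theta\le3b_0$, where $b_0$ is the exponent for the covariance $\sech((t-t')/2)$. It is known that $b_0=3/16$ \cite[Section 3.1]{FTZ}, so $0.32<\theta<0.57$.
\end{remark}

\section{Proofs}\label{S:proofs}

The letters $c$ and $C$ denote positive constants that may change from line to line. In almost sure statements they may be random. We use the uniform convergence theorem, Potter's bounds and Karamata's theorem for regularly varying functions \cite[Section 1.5]{BGT}.

\subsection{Proofs of results for Section \ref{Ss:data}}

\begin{proof}[Proof of Proposition \ref{P:basic}]
Part (a) holds because $D(q)=(\partial_q\Phi)(a_q,q)$ and $\Phi$ is strictly decreasing in $a$. For (b), let $Z=\sum l_j^q=\sum r_j^q$. Then $H(l^q)-H(r^q)=qD(q)/Z$.

For (c), the equality of the two sums gives
\begin{equation}\label{crude}
1/n\le(r_1/l_1)^q\le n,
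\end{equation}
so $a_q\to m_1$ as $q\to\infty$. If $T_1<0$, then $x_{n-1}-m_1>(m_1-x_2)_+$. The terms of $x_1$ and $x_n$ cancel in $\Phi(m_1,q)$, so $\Phi(m_1,q)>0$ for large $q$. Thus $a_q$ exceeds its limit and cannot be increasing.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:median}]
If no observation is omitted from $\Psi$, or the omitted one is at most $a_q$, then $D(q)\ge\Psi'(q)>0$. Otherwise the omitted observation is $a_q+z$ with $0<z<1$, and
$$\Psi(q)=-z^q\in(-1,0),\qquad D(q)=\Psi'(q)+z^q\log z .$$
Now $\Psi(0)$ is an integer smaller than $\Psi(q)$, so $\Psi(0)\le-1$. Hence $\Psi(t_0)=-1$ for some $t_0\in[0,q)$. On $[t_0,q]$ we have $-1\le\Psi<0$, so $g:=\log(-\Psi)$ satisfies $g''=(\Psi\Psi''-(\Psi')^2)/\Psi^2<0$. Since $g(t_0)=0$,
$$-\frac{\Psi'(q)}{z^q}=g'(q)<\frac{g(q)}{q-t_0}=\frac{q\log z}{q-t_0}\le\log z .$$
This says that $D(q)>0$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{P:outer}]
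Let $k$ be the largest index in $\{1,\dots,K\}$ with $m_k>a_q$, and let $k=0$ if there is none. Write $\bar m_j=(m_1+\dots+m_j)/j$. We claim that
\begin{equation}\label{averages}
\bar m_j>a_q\qquad\text{for }1\le j\le k .
\end{equation}
By \eqref{Tj}, $T_j\ge0$ means that $\bar m_j\ge\bar m_{j+1}\ge m_{j+1}$. If $J=1$, this gives $\bar m_j\ge\bar m_k\ge m_k>a_q$ for all $j\le k$. If $J>1$, the same chain applies for $J<j\le k$, and \eqref{outer hyp} gives \eqref{averages} directly for $j\le J$.

Let $\lambda:=l_{k\vee1}\ge l_K>0$, and define
$$W(y):=qy^{q-1}\log(y/\lambda),\qquad I_j:=\int_{l_j}^{r_j}W(y)\,dy .$$
A primitive of $W$ is $y^q(\log(y/\lambda)-1/q)$. As $\sum r_j^q=\sum l_j^q$, we get $D(q)=\sum_{j\le n}I_j$.

For $j\le k$ we have $l_j,r_j\ge\lambda$ and $r_j-l_j=2(m_j-a_q)$. Also $W'(y)\ge qy^{q-2}$ for $y\ge\lambda$. By Taylor's formula,
\begin{equation}\label{Ij outer}
I_j\ge2W(l_j)(m_j-a_q)+\frac q2\,\frac{(l_j\wedge r_j)^{q-1}(l_j-r_j)^2}{l_j\vee r_j}.
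\end{equation}
The numbers $W(l_j)$, $j\le k$, are non-negative and non-increasing. So \eqref{averages} and summation by parts give $\sum_{j\le k}W(l_j)(m_j-a_q)\ge0$. (This step is the standard proof of the weak majorization inequality; see \cite{MOA}.)

If $j>k$ and $r_j\le l_j$, which includes all $k<j\le K$, then $l_j\le\lambda$ and
\begin{equation}\label{Ij inner}
I_j=\int_{r_j}^{l_j}qy^{q-1}\log(\lambda/y)\,dy\ge0,
\end{equation}
with strict inequality when $r_j<l_j$. For $k<j\le K$, the bound $\log(\lambda/y)\ge(l_j-y)/l_j$ shows that $I_j\ge\frac q2r_j^{q-1}(l_j-r_j)^2/l_j$.

In case (a), $r_j\le l_j$ for every $j>K$; note that $r_j=0$ for $j>n-K$, because $x_K<a_q$. Since $m_1\ne m_2$, we have $l_j\ne r_j$ for $j=1$ or $j=2$. So \eqref{Ij outer} and \eqref{Ij inner} give $D(q)>0$.

For (b), observe that for $j>K$,
$$|I_j|\le\int_0^M|W(y)|\,dy\le M^q\big(1/q+|\log(M/\lambda)|\big),$$
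and that $M$ and $\lambda$ both lie in $[l_K,\,l_1\vee r_1]$.
\end{proof}

\subsection{Proofs of results for Section \ref{Ss:samples}}\label{Ss:proof samples}

In this subsection (C1)--(C3) are in force, and $x_1<\dots<x_n$ is the ordered sample. We begin with bounded $q$, including values for which $X$ has no $q$-th moment.

\begin{lemma}\label{L:bounded}
For every $q_*<\infty$, the probability that $D>0$ on $(0,q_*]$ tends to $1$.
\end{lemma}

\begin{proof}
Take the samples to be initial segments of one i.i.d.\ sequence, with empirical distribution functions $F_n$. Choose $\delta>0$ with $E|X|^\delta<\infty$, and a compact neighborhood $N\subset(L,R)$ of $\nu_1$. Almost surely:
\begin{enumerate}[label=(\roman*)]
\item $\sup|F_n-F|\le n^{-1/3}$ for large $n$, by the Dvoretzky--Kiefer--Wolfowitz inequality;
\item the empirical means of $|X|^\delta$, and of each positive power of $(-X)_+$, are bounded in $n$;
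\item for large $n$, no two observations in $N$ are within $2n^{-4}$ of each other, since this fails with probability $O(n^{-2})$.
\end{enumerate}
Fix such an outcome. Suppose that $D(q_n)\le0$ along a subsequence, with $q_n\in(0,q_*]$. We may assume that $q_n\to q\in[0,q_*]$ and that $a^{(n)}:=a_{q_n}\to a\in[L,R]$. We derive a contradiction in each of three cases.

\textbf{Case 1:} $q=0$. By (i) and (ii), $\Phi(x,q_n)/n\to1-2F(x)$ for each fixed $x$, so $a=\nu_1$. Define $\Psi$ as in Proposition \ref{P:median} with $y_*=n^{-4}$, which (iii) allows. By (i), for small $y$ the proportion of observations within $y$ of $a^{(n)}$ is at most $Cy+2n^{-1/3}$. Integrating by parts, for small $\eta$ we get
$$\frac1n\sum_{y_*<|x_i-a^{(n)}|\le\eta}\big|\log|x_i-a^{(n)}|\big|\le C\eta\log(e/\eta)+8n^{-1/3}\log n .$$
On the remaining observations we use weak convergence of $F_n$, with uniform integrability supplied by (ii). Letting $\eta\downarrow0$, we find that $\Psi'(t)/n\to\Delta(1)>0$ uniformly in $t\in[0,q_n]$. On the same range $|\Psi''(t)|=O(n\log^2n)$. Proposition \ref{P:median} gives $D(q_n)>0$ for large $n$.

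\textbf{Case 2:} $q>0$ and $a<R$. If $a=L$, then $\frac1n\sum l_j^{q_n}\to0$, while $\frac1n\sum r_j^{q_n}$ is bounded away from $0$. So $a\in(L,R)$. By (i) and (ii), the averages of $l_j^{q_n}$ and of $l_j^{q_n}\log l_j$ converge to their population values at $(a,q)$. Since $D(q_n)\le0$, the averages of $r_j^{q_n}\log r_j$ are bounded above. Hence the empirical laws of $r_j^{q_n}$ are uniformly integrable, and $E(X-a)_+^q=E(a-X)_+^q<\infty$. Therefore $q+1\in\D$ and $a=\nu_{q+1}$. Fatou's lemma now gives $\Delta(q+1)\le0$, contrary to (C1).

\textbf{Case 3:} $q>0$ and $a=R$. Only $o(n)$ of the $r_j$ are non-zero, so $H(r^{q_n})-\log n\to-\infty$. Let $w_j=(l_j/(a^{(n)}-\nu_1))^{q_n}$. At least $n/3$ of the $w_j$ exceed $1$. Also $w_j\le(1+C(\nu_1-x_j)_+)^{q_*}$, so $\sum w_j^2\le Cn$ by (ii). By Jensen's inequality,
$$H(l^{q_n})=H(w)\ge\log\frac{(\sum w_j)^2}{\sum w_j^2}\ge\log n-C .$$
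Proposition \ref{P:basic}(b) gives $D(q_n)>0$ for large $n$.
\end{proof}

For the extremes we use a different coupling of the samples, based on the exponential representation of order statistics \cite{Renyi}. Let $\xi_1^\pm,\xi_2^\pm,\dots$ be the interarrival times of $(\Gamma_j^\pm)$. Cut $[0,1]$ into $n+1$ pieces with lengths proportional to
$$\xi_1^-,\dots,\xi^-_{\lceil(n+1)/2\rceil},\ \xi^+_{\lfloor(n+1)/2\rfloor},\dots,\xi_1^+,$$
and apply $Q$ to the cut points. This produces an ordered sample of size $n$. Put $U_j^-=F(x_j)$ and $U_j^+=1-F(x_{n+1-j})$. Almost surely $\Gamma_j^\pm\sim j$, and
\begin{equation}\label{coupling}
nU_j^\pm/\Gamma_j^\pm\to1\quad\text{uniformly in }j\le n/2 .
\end{equation}
Let $s_n:=s(1/n)$, $t_j^-:=(x_j-x_1)/s_n$ and $t_j^+:=(x_n-x_{n+1-j})/s_n$. With $s^-(u):=s(u)$ and $s^+(u):=uQ'(1-u)$,
\begin{equation}\label{tj}
t_j^\pm=\int_{nU_1^\pm}^{nU_j^\pm}\frac{s^\pm(v/n)}{s(1/n)}\,\frac{dv}v .
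\end{equation}
By (C2) and (C3), almost surely $t_{j+1}^--t_j^-\to\tau_{j+1}^--\tau_j^-$ and $t_{j+1}^+-t_j^+\to\rho(\tau_{j+1}^+-\tau_j^+)$ for each fixed $j$. Consequently
\begin{equation}\label{Vj}
\frac{T_j}{s_n}\to V_j:=\rho V_j^+-V_j^-,\qquad\text{where }V_j^\pm:=\sum_{i\le j}i(\tau_{i+1}^\pm-\tau_i^\pm).
\end{equation}
If $\rho=\infty$, then $V_j=\infty$.

\begin{lemma}\label{L:walk}
Almost surely there is a $J$ such that $T_j>0$ for all $j$ and $n$ with $J\le j\le n/J$.
\end{lemma}

\begin{proof}
It suffices to show that $T_j$ is eventually positive along any sequence with $j\to\infty$ and $j/n\to0$. With $N^\pm(u)=\#\{i:U_i^\pm\le u\}$, the two sums in \eqref{Tj} are
$$T_j^\pm:=\int_0^{U_{j+1}^\pm}\frac{N^\pm(u)}{u}\,s^\pm(u)\,du,\qquad T_j=T_j^+-T_j^-.$$
By \eqref{coupling}, $U_{j+1}^\pm\sim j/n$. The ratio $N^\pm(u)/(nu)$ is bounded on the range of integration, and for each $\delta>0$ it tends to $1$ uniformly on the part where $u\ge\delta j/n$. The function $\bar s(u)=\int_0^us$ is regularly varying with index $\kappa+1\ge1$. Letting $\delta\downarrow0$, we obtain
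$$\frac{T_j^-}{n\bar s(j/n)}\to1,\qquad\liminf\frac{T_j^+}{n\bar s(j/n)}\ge\rho>1 .\qedhere$$
\end{proof}

Let $m(u):=(Q(u)+Q(1-u))/2$. By (C3), $m$ is strictly decreasing near $0$, so $\omega:=m(0+)$ exists in $(-\infty,\infty]$. The next lemma confines any failure of true skewness to the extreme observations.

\begin{lemma}\label{L:reduction}
For every $\eps>0$ there are $J\ge3$, $b<\omega$ and $q_*\ge1$ such that, for all large $n$, the following both hold with probability at least $1-\eps$.
\begin{enumerate}[label=(\alph*)]
\item If $T_1,\dots,T_{J-1}\ge0$, then $D>0$ on $(0,\infty)$.
\item For every $q_1\ge q_*$ with $b<a_{q_1}<\min_{j\le J}m_j$, we have $D>0$ on $(0,q_1]$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $u_0=1/J$ and $K=\lfloor u_0n\rfloor$. By Lemma \ref{L:walk}, we can fix $J$ so that, with probability at least $1-\eps/2$, $T_j>0$ for $J\le j\le K$. We also take $J$ so large that $m$ is strictly decreasing on $(0,u_0]$ and $Q(u_0)<\omega$.

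We claim that for suitable $b<\omega$ and $q_*\ge1$, the following holds with probability tending to $1$: we have $a_{q_*}>b$, and $D(q)>0$ whenever $q\ge q_*$, $a_q>b$, and \eqref{outer hyp} holds, either for our $J$ or with $1$ in its place. We use the uniform consistency of sample quantiles on compact subsets of $(0,1)$.

\textbf{Case 1:} the support is unbounded. By (C3), $R=\infty$ and $-m'(u)\ge cQ'(1-u)$ near $0$, so $\omega=\infty$. Fix $b>\max_{[u_0/2,\,1/2]}m$. With probability tending to $1$, we have $x_K<b$ and $m_j<b$ for $K<j\le n-K$. Proposition \ref{P:outer}(a) then gives the assertion about $D$.

Since $R=\omega=\infty$, we have $P(X>b+y)>P(X<b-y)$ for all large $y$. So for $q_*$ large enough,
$$E\big[\sgn(X-b)|X-b|^{q_*}\big]=\int_0^\infty q_*y^{q_*-1}\big(P(X>b+y)-P(X<b-y)\big)\,dy\in(0,\infty].$$
By the law of large numbers, $a_{q_*}>b$ with probability tending to $1$.

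\textbf{Case 2:} the support is bounded. Then $\omega=(L+R)/2$. With $d_0=(R-L)/2$, we have $Q(1-u_0)-\omega<\omega-Q(u_0)<d_0$. Choose $u_1<u_0/2$ with $Q(1-2u_1)-\omega>\omega-Q(u_0)$, and note that $m\le m(u_1)<\omega$ on $[u_1,2u_1]$. For a small fixed $\eta>0$, with probability tending to $1$, the inequality $|a_q-\omega|<\eta$ implies
$$l_K\ge\eta,\qquad\text{and}\qquad l_j-r_j\ge\eta,\quad r_j\ge(1+\eta)M\quad\text{for }u_1n\le j\le2u_1n .$$
Under \eqref{outer hyp}, Proposition \ref{P:outer}(b) then gives $D(q)\ge nM^q\big(c(1+\eta)^q-C\big)$ with non-random $c$ and $C$. Moreover,
$$\Phi(\omega-\eta,q)\ge\#\{i:x_i>R-\eta\}\,d_0^q-n(d_0-\eta)^q,$$
and there is a symmetric upper bound for $\Phi(\omega+\eta,q)$. So if $q_*$ is large, then with probability tending to $1$ we have $|a_q-\omega|<\eta$ for all $q\ge q_*$. The claim follows with $b=\omega-\eta$.

To finish, let $b'=\infty$ in situation (a) and $b'=\min_{j\le J}m_j$ in situation (b). By the claim, $D(q)>0$ whenever $q\ge q_*$ and $b<a_q<b'$. By Proposition \ref{P:basic}(a), on $[q_*,\infty)$ the continuous function $a_q$ cannot pass from above to below any level in $(b,b')$. Hence $a_q>b$ for all $q\ge q_*$, and in situation (b) also $a_q<b'$ on $[q_*,q_1]$. Lemma \ref{L:bounded} covers $q\le q_*$.
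\end{proof}

\begin{proof}[Proof of Theorem \ref{T:dichotomy}]
Lemma \ref{L:reduction}(a), Proposition \ref{P:basic}(c) and \eqref{Vj} give
\begin{equation}\label{sandwich}
P(V_j>0\text{ for all }j\ge1)\le\liminf P_n\le\limsup P_n\le P(V_1\ge0).
\end{equation}
This proves (a). Let $\rho<\infty$. The right side of \eqref{sandwich} is less than $1$, because $\tau_2^+$ is independent of $\tau_2^-$ and can be arbitrarily small.

For the left side, note that almost surely
$$V_j^\pm=\int_0^{\Gamma_{j+1}^\pm}\#\{i:\Gamma_i^\pm\le v\}\,v^{\kappa-1}\,dv\sim\frac{j^{\kappa+1}}{\kappa+1}.$$
So for some $J$, with positive probability $V_j>0$ for all $j>J$. On that event
$$\chi:=\inf_{j\ge1}\big[\rho V_j^+-(V_j^--V_J^-)_+\big]>0 .$$
The variable $\chi$ depends only on $(\Gamma_i^+)_{i\ge1}$ and $(\Gamma_i^-)_{i>J}$. Given these, $\Gamma_1^-,\dots,\Gamma_J^-$ are uniform order statistics on $[0,\Gamma_{J+1}^-]$, so $V_J^-$ is arbitrarily small with positive conditional probability. Hence $P(V_J^-<\chi)>0$. Since $V_j\ge\chi-V_J^-$ for all $j$, the left side of \eqref{sandwich} is positive.

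If $\kappa=0$, the variables $i\log(\Gamma_{i+1}^\pm/\Gamma_i^\pm)$ are independent standard exponentials \cite{Renyi}. Thus $V_j$ is a random walk with steps $\rho\xi-\xi'$, where $\xi$ and $\xi'$ are independent standard exponentials. In particular $P(V_1\ge0)=\rho/(1+\rho)$. The left side of \eqref{sandwich} comes from the classical ruin computation. The process $e^{-(1-1/\rho)V_j}$ is a martingale, and the undershoot at the first entrance of the walk into $(-\infty,0]$ is standard exponential. By optional stopping, this entrance occurs with probability $1/\rho$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{C:examples}]
Condition (C1) holds by the results quoted in Section \ref{Ss:existing}. Up to constant factors, the asymptotics as $u\downarrow0$ are as follows.
$$\begin{array}{l|c|c}
&uQ'(u)&uQ'(1-u)\\\hline
\text{gamma with shape }k&u^{1/k}&1\\
\text{Weibull with shape }k&u^{1/k}&(\log(1/u))^{1/k-1}\\
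\text{L\'evy}&(\log(1/u))^{-2}&u^{-2}
\end{array}$$
In each case (C2) holds and $\rho=\infty$.
\end{proof}

\subsection{Proofs of results for Section \ref{Ss:limit}}

We need two facts about entropy. First, if $1=w_1\ge w_2\ge\dots$, then $H(w)=\log Z+Z^{-1}\sum w_j\log(1/w_j)$ with $Z=\sum w_j$. So for every $\eta\in(0,1)$,
\begin{equation}\label{entropy bounds}
\log(1+w_2)\le H(w)\le C_\eta\sum_{j\ge2}w_j^{1-\eta}.
\end{equation}
In particular,
\begin{equation}\label{H large beta}
\beta^{-1}\log H^\pm(\beta)\to-\tau_2^\pm\qquad\text{as }\beta\to\infty .
\end{equation}
Second, suppose that we decrease $\Gamma_1^+$ and keep all other arrival times fixed. Every weight but the largest is then multiplied by the same factor less than $1$. The new probability vector strictly majorizes the old one, so $H^+(\beta)$ strictly decreases for every $\beta$. Given the other arrival times, $\Gamma_1^+$ is uniform on $(0,\Gamma_2^+)$.

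\begin{proof}[Proof of Theorem \ref{T:limit}]
We work in the coupling \eqref{coupling}. All limits below are almost sure.

\textbf{Step 1: domination.} For each $\beta_0>\beta_c$ there are $C$ and $\gamma>1$ such that, for large $n$,
\begin{equation}\label{domination}
e^{-\beta_0t_j^\pm}\le Cj^{-\gamma}\qquad\text{for all }j\le n .
\end{equation}
Indeed, in \eqref{tj} we have $nU_1^\pm\le C$ and $nU_j^\pm\ge cj$. If $\kappa>0$, Potter's bounds give $s^\pm(v/n)/s(1/n)\ge cv^{\kappa/2}$ for $1\le v\le n/2$, so $t_j^\pm\ge cj^{\kappa/2}-C$. If $f$ is log-concave, then so are $F$ and $1-F$, which means that $s^-$ and $s^+$ are non-decreasing. For large $n$ the same ratio is then at least $1$ when $v\ge1$, so $t_j^\pm\ge\log j-C$.

\textbf{Step 2: the scaling limit.} Let $d=(x_n-x_1)/2$. Since $2d/s_n\ge t_j^-$ for every $j$, we have $d/s_n\to\infty$. Write $q=\beta d/s_n$ with $\beta\ge\beta_0$, and consider the weights
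$$w_j^-:=(l_j/l_1)^q=(1-s_nt_j^-/l_1)_+^q,\qquad w_j^+:=(r_j/r_1)^q=(1-s_nt_j^+/r_1)_+^q .$$
They satisfy
\begin{equation}\label{balance}
(r_1/l_1)^q=\sum_jw_j^-\Big/\sum_jw_j^+,\qquad l_1+r_1=2d .
\end{equation}
If $l_1\le d$, then $w_j^-\le e^{-\beta t_j^-}$, so $1\le(r_1/l_1)^q\le C$ by \eqref{domination}. The case $r_1\le d$ is symmetric. As $q\to\infty$, it follows that $l_1/d\to1$ and $r_1/d\to1$, uniformly in $\beta\ge\beta_0$. Hence, uniformly in $\beta\ge\beta_0$,
$$w_j^\pm\le e^{-(1-o(1))\beta t_j^\pm}\ \text{ uniformly in }j,\qquad w_j^\pm=e^{-(1+o(1))\beta t_j^\pm}\ \text{ for fixed }j .$$
By \eqref{domination} and dominated convergence, locally uniformly in $\beta>\beta_c$,
\begin{equation}\label{H limit}
H(l^q)\to H^-(\beta),\qquad H(r^q)\to H^+(\rho\beta).
\end{equation}
Since $m_1-a_q=(r_1-l_1)/2$, taking logarithms in \eqref{balance} also gives
\begin{equation}\label{a limit}
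\frac{m_1-a_q}{s_n}\to g(\beta):=\frac1{2\beta}\log\frac{Z^-(\beta)}{Z^+(\rho\beta)} .
\end{equation}
Finally, \eqref{domination} yields $\sum_{j\ge2}e^{-\beta't_j^\pm}\le Ce^{-(\beta'-\beta_0)t_2^\pm}$ for $\beta'\ge\beta_0$. So by \eqref{entropy bounds}, as $n$ and $\beta$ tend to infinity jointly,
\begin{equation}\label{H joint}
\beta^{-1}\log H(l^q)\to-\tau_2^-,\qquad\beta^{-1}\log H(r^q)\to-\rho\tau_2^+ .
\end{equation}

\textbf{Step 3: the upper bound.} Let $\mathcal A$ be the event that defines $\pi_\kappa(\rho)$. Given the other arrival times, there is at most one value of $\Gamma_1^+$ for which $H^-(\beta)-H^+(\rho\beta)$ is non-negative everywhere and vanishes somewhere. So almost surely outside $\mathcal A$, this difference is negative for some $\beta$. By \eqref{H limit} and Proposition \ref{P:basic}, the sample is then not truly positively skewed for large $n$. Thus $\limsup P_n\le P(\mathcal A)$.

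\textbf{Step 4: the lower bound.} Given $\eps>0$, take $J$, $b$ and $q_*$ from Lemma \ref{L:reduction}. We have $g(\beta)\to\infty$ as $\beta\downarrow\beta_c$. For $\kappa=0$, this holds because $Z^-(1+)=\infty$ and $Z^+(\rho)<\infty$. For $\kappa>0$, we have $\tau_j^\pm\sim j^\kappa/\kappa$, so $Z^-(\beta)/Z^+(\rho\beta)\to\rho^{1/\kappa}>1$.

For each $j\le J$, the quantity $(m_1-m_j)/s_n=(t_j^+-t_j^-)/2$ has a finite limit. By \eqref{a limit}, we can therefore choose a random $\beta_1>\beta_c$ such that $q_1=\beta_1d/s_n$ satisfies $a_{q_1}<\min_{j\le J}m_j$ for large $n$. Also $q_1\to\infty$ and $a_{q_1}=m(1/n)+O(s_n)$. Our hypotheses make $s_n$ bounded. If $\omega<\infty$, then $d$ is bounded and so $s_n\to0$. In all cases $a_{q_1}\to\omega>b$.

Almost surely on $\mathcal A$, \eqref{H large beta} forces $\rho\tau_2^+>\tau_2^-$. Then \eqref{H limit}, \eqref{H joint} and Proposition \ref{P:basic}(b) give $D>0$ on $[q_1,\infty)$ for large $n$. Lemma \ref{L:reduction}(b) covers $(0,q_1]$, so $\liminf P_n\ge P(\mathcal A)-\eps$. The limit lies in $(0,1)$ by Theorem \ref{T:dichotomy}(b).
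\end{proof}

\begin{proof}[Proof of Corollary \ref{C:skewnormal}]
Let $\alpha>0$. The density is log-concave, and (C1) holds by \cite{KNPW}. The standard Gaussian tail estimate gives
$$uQ'(u)\sim\big(2(1+\alpha^2)\log(1/u)\big)^{-1/2},\qquad uQ'(1-u)\sim\big(2\log(1/u)\big)^{-1/2}.$$
So $\kappa=0$ and $\rho=\sqrt{1+\alpha^2}$, and Theorems \ref{T:dichotomy} and \ref{T:limit} apply. If $\alpha<0$, then $\nu_4<\nu_2$ by reflection, and $P_n\to0$ by the law of large numbers.

Let $\alpha=0$ and $\mu_k=EX^k$. By the delta method, for odd integers $q$ the variables $\sqrt n\,a_q$ converge jointly in law to $N_q/(q\mu_{q-1})$, where the $N_q$ are centered Gaussian with $E[N_qN_{q'}]=\mu_{q+q'}$. By Stirling's formula, as $q'\to\infty$ the variance $\mu_{2q'}/(q'\mu_{q'-1})^2$ tends to infinity, and the correlation of $N_{q'}$ with each fixed $N_q$ tends to $0$. Appending a coordinate with index $q'$ therefore multiplies the probability that the limiting vector is non-decreasing by a factor tending to $1/2$. Choosing $q_1<\dots<q_k$ successively, we get $\limsup P_n\le(2/3)^{k-1}$ for every $k$.

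It remains to prove that $\pi_0(1)>0$. Let $A_\pm(\beta)=(\beta-1)\sum_j(\Gamma_j^\pm)^{-\beta}$. Since $\Gamma_j^\pm=j+O(j^{2/3})$, comparison with the zeta function shows that $A_\pm$ extends analytically to $\operatorname{Re}\beta>2/3$, with $A_\pm(1)=1$. For $\beta>1$,
$$H^-(\beta)-H^+(\beta)=\log\frac{A_-(\beta)}{A_+(\beta)}+\beta\Big(\frac{A_+'(\beta)}{A_+(\beta)}-\frac{A_-'(\beta)}{A_-(\beta)}\Big).$$
This difference extends continuously to $\beta=1$. Its value there is $A_+'(1)-A_-'(1)$, which is $1/\Gamma_1^+$ plus a function of the other arrival times.

Fix the other arrival times and let $\Gamma_1^+\downarrow0$. At each $\beta\ge1$, the difference increases to a limit in $(0,\infty]$. Once $\tau_2^+>\tau_2^-$, it is positive on some half-line $[B,\infty)$ by \eqref{H large beta}, and it stays positive there. By compactness of $[1,B]$, it is positive on all of $[1,\infty)$ when $\Gamma_1^+$ is small enough. This has positive conditional probability.
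\end{proof}

\subsection{Proofs of results for Section \ref{Ss:uniform}}

We may take $X$ uniform on $[-1,1]$. Let $\xi_0,\dots,\xi_n$ be independent standard exponentials with sum $\Gamma$. In this subsection, $\Gamma_j^-$ and $\Gamma_j^+$ denote the sums of the first $j$ and of the last $j$ of them. We take
$$x_j=-1+2\Gamma_j^-/\Gamma,\qquad\text{so that}\qquad x_{n+1-j}=1-2\Gamma_j^+/\Gamma .$$
For $0\le i<n/2$, set $\zeta_i:=\xi_{n-i}-\xi_i$ and $y_i:=1-2i/n\ge1/n$. The $\zeta_i$ are i.i.d., centered, and have variance $2$. By \eqref{Tj},
\begin{equation}\label{T uniform}
T_j=\frac2\Gamma\sum_{i=1}^ji\zeta_i .
\end{equation}
For $q\ge0$, define
$$\phi_q(y):=y^q\log(1/y),\qquad\Lambda(q):=\sum_{0\le i<n/2}\phi_q(y_i)\,\zeta_i,\qquad\sigma(q)^2:=\frac{2n}{(2q+1)^3}.$$

Fix $\eps\in(0,1/4)$, and put $\delta=1/\log n$ and $K=\lceil n^{2\eps}\rceil$. For $0\le q\le n^{1-\eps}$, write $h:=n/(q+1)$. Then
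\begin{equation}\label{h}
h\ge n^\eps/2,\qquad\sigma(q)\ge\frac{\sqrt h}{2(q+1)} .
\end{equation}
We say that an event has \emph{overwhelming probability} if its complement has probability $O(n^{-A})$ for every $A$. We write $U\lesssim V$ if $U\le C(\log n)^CV$ with $C$ non-random.

\begin{lemma}\label{L:linear}
With overwhelming probability, all of the following hold.
\begin{enumerate}[label=(\alph*)]
\item $|D(q)-\Lambda(q)|<\delta\sigma(q)$ for $1\le q\le n^{1-\eps}$.
\item If $\Lambda\ge\delta\sigma$ on $[0,1]$, then $D>0$ on $(0,1]$.
\item If $\zeta_1\ge1$ and $T_j\ge0$ for $1\le j<K$, then $D>0$ on $[n^{1-\eps},\infty)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $y_*=\exp(-\log^2n)$. We work on the event that all gaps $x_{i+1}-x_i$ exceed $2y_*$ and that, for every $k$, every sum of $k$ consecutive $\xi_i$ is within $\sqrt k\log^2n$ of $k$. By Bernstein's inequality and union bounds, this event has overwhelming probability. We take $n$ large throughout.

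For $|a|\le1/2$ and $y>0$, define
$$G_a(y):=\#\{i:x_i>a+y\}-\#\{i:x_i<a-y\},\qquad G_a^0(y):=-na\1_{\{y<1\}}-\sum_i\zeta_i\1_{\{y<y_i\}} .$$
Suppose $y<1-|a|$. Let $j=\lceil n(1-y)/2\rceil=\#\{i:y<y_i\}$ and $v^\pm=\Gamma(1-y\mp a)/2\in[0,\Gamma]$. The two counts in $G_a(y)$ are $N^\pm=\#\{1\le k\le n:\Gamma_k^\pm<v^\pm\}$. The bounds on consecutive sums give
$$\big|N^\pm-j-(v^\pm-\Gamma_j^\pm)\big|\lesssim1+|v^\pm-\Gamma_j^\pm|^{1/2},\qquad|v^\pm-\Gamma_j^\pm|\lesssim1+|na|+\sqrt j .$$
Also $\Gamma_j^+-\Gamma_j^-=\sum_{i<j}\zeta_i$, $v^+-v^-=-\Gamma a$, and $|\Gamma a-na|\lesssim|na|^{1/2}$. This proves the first line of
\begin{equation}\label{G}
|G_a(y)-G_a^0(y)|\lesssim\begin{cases}1+|na|^{1/2}+(n(1-y))^{1/4}&\text{if }y<1-|a|,\\ 1+|na|&\text{if }|y-1|\le|a|.\end{cases}
\end{equation}
The second line bounds $|G_a|$ and $|G_a^0|$ separately. Both functions vanish for $y>1+|a|$.

Now let $0<q\le n^{1-\eps}$ and $|na|\le h^{3/5}$, so that $(q+1)|a|\le h^{-2/5}$. The kernel $k_q(y):=qy^{q-1}(1+q|\log y|)$ satisfies
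$$\int_0^1k_q=2,\qquad\int_0^1n(1-y)k_q(y)\,dy\le3h,\qquad k_q(y)\le Cq\ \text{ for }|y-1|\le|a| .$$
By \eqref{G} and Jensen's inequality,
\begin{equation}\label{G integrated}
\int_0^\infty k_q\,|G_a-G_a^0|\lesssim h^{3/10}.
\end{equation}
We have $\Phi(a,q)=\int_0^\infty qy^{q-1}G_a(y)\,dy$ and $|\sum_{i<j}\zeta_i|\lesssim\sqrt j$. Hence $|\Phi(a,q)+na|\lesssim h^{1/2}$. Taking $a=\pm h^{3/5}/n$ shows that $|na_q|\le h^{3/5}$. So \eqref{G} and \eqref{G integrated} apply with $a=a_q$, and we drop the subscript $a$.

(a) We have $D(q)=-\int_0^\infty\phi_q'G$. As $\phi_q(0)=\phi_q(1)=0$, we also have $\Lambda(q)=-\int_0^\infty\phi_q'G^0$. Since $|\phi_q'|\le k_q/q$, we get $|D(q)-\Lambda(q)|\lesssim h^{3/10}/q$. Now use \eqref{h}.

(b) Let $0<q\le1$ and $0\le t\le q$. The function $\Psi$ of Proposition \ref{P:median} satisfies
$$\Psi'(t)=-\phi_t(y_*)G(y_*)-\int_{y_*}^2\phi_t'G .$$
Replacing $G$ by $G^0$ on the right gives $\Lambda(t)$. We have $|\phi_t(y_*)|+\int_{y_*}^2|\phi_t'|\lesssim1$, and $\phi_t'$ is bounded near $y=1$. So \eqref{G} gives $|\Psi'(t)-\Lambda(t)|\lesssim n^{3/10}$. The same formula with $y^t\log^2y$ in place of $-\phi_t(y)$ gives $|\Psi''(t)|\lesssim\sup|G|\lesssim n^{3/5}$. If $\Lambda\ge\delta\sigma$ on $[0,1]$, then $\Psi'(t)\ge c\sqrt n/\log n$, and Proposition \ref{P:median} applies.

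(c) Let $q\ge n^{1-\eps}$. By \eqref{crude} and $|m_1|\lesssim1/n$, we have $|a_q|\lesssim n^{\eps-1}$. Hence $\ell:=l_2\wedge r_2$ satisfies $|\ell-1|\lesssim n^{\eps-1}$, while $l_K$ and $r_K$ both equal $1-(2+o(1))n^{2\eps-1}$. Therefore $(M/\ell)^q\le\exp(-n^\eps)$. Moreover,
$$(r_1-l_1)-(r_2-l_2)=T_1=2\zeta_1/\Gamma\ge1/n .$$
Proposition \ref{P:outer}(b) with $J=1$ gives $D(q)\ge\ell^q\big(cn^{-2}-2n\exp(-n^\eps)\big)>0$.
\end{proof}

The passage to a stationary Gaussian process by strong approximation follows the strategy used for random polynomials in \cite{DPSZ}.

\begin{lemma}\label{L:gauss}
The process $Y$ can be coupled with the $\zeta_i$ so that, with overwhelming probability,
$$\big|\Lambda(q)/\sigma(q)-Y_{\log(2q+1)}\big|<\delta\qquad\text{for all }0\le q\le n^{1-\eps}.$$
\end{lemma}

\begin{proof}
The Koml\'os--Major--Tusn\'ady theorem \cite{KMT} couples the first $N$ partial sums of centered i.i.d.\ variables having an exponential moment with a Brownian motion of the same variance. The maximal error exceeds $C\log N+x$ with probability at most $Ce^{-cx}$. The sum $S(y):=\sum_i\zeta_i\1_{\{y_i\le y\}}$ has $ny/2+O(1)$ terms. So there is a standard Brownian motion $B$ such that, with overwhelming probability,
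$$|S(y)-\sqrt nB_y|\lesssim1\quad\text{and}\quad|B_y|\le y^{1/4}\log n\qquad\text{for all }y\in[0,1].$$
The second bound holds because $\sup_{0<y\le1}y^{-1/4}|B_y|$ has Gaussian tails.

We have $\Lambda(q)=-\int_0^1S\phi_q'$. Define
$$\tilde\Lambda(q):=-\sqrt n\int_0^1B_y\,\phi_q'(y)\,dy=\sqrt n\int_0^1\phi_q\,dB .$$
Since $\int_0^1|\phi_q'|\le2/q$, we get $|\Lambda(q)-\tilde\Lambda(q)|\lesssim1/q$. Also $|\phi_q'(y)|\le1/y$ on $(0,1)$, and $S=0$ on $[0,n^{-2}]$. Splitting the integral at $n^{-2}$ gives $|\Lambda(q)-\tilde\Lambda(q)|\lesssim1$. By \eqref{h}, $|\Lambda-\tilde\Lambda|<\delta\sigma$ on the stated range.

Finally, $E[\tilde\Lambda(q)\tilde\Lambda(q')]=2n/(q+q'+1)^3$. With $e^t=2q+1$ and $e^{t'}=2q'+1$, this equals $\sigma(q)\sigma(q')\sech^3((t-t')/2)$. So $\tilde\Lambda/\sigma$ is a copy of $Y$ in the time $t$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T:uniform}]
If the sample is truly positively skewed, then $D\ge0$ on $[1,n^{1-\eps}]$. On the events of Lemmas \ref{L:linear} and \ref{L:gauss}, this forces $Y\ge-2\delta$ on a fixed interval of length $(1-\eps)\log n+O(1)$. By \eqref{theta},
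$$P_n\le n^{-(1-\eps)\theta+o(1)}.$$

For the lower bound, consider the events
$$\mathcal B:=\{\Lambda\ge\delta\sigma\text{ on }[0,n^{1-\eps}]\},\qquad\mathcal E_k:=\Big\{\sum_{i=1}^ji\zeta_i\ge0\text{ for }k\le j\le2k\Big\}.$$
Lemma \ref{L:gauss} and \eqref{theta} give $P(\mathcal B)\ge n^{-(1-\eps)\theta+o(1)}$. Next, $P(\mathcal E_k)\ge c$ for an absolute constant $c>0$. Indeed, the probability that $\sum_{i\le k}i\zeta_i\ge4k^{3/2}$ is positive for every $k$, and it has a positive limit by the central limit theorem. The next $k$ terms are independent of this event and have total variance at most $8k^3$. By Kolmogorov's inequality, their partial sums stay above $-4k^{3/2}$ with probability at least $1/2$.

Let $\mathcal E$ be the intersection of $\{\zeta_1\ge1\}$ with the events $\mathcal E_k$ for all powers of two $k\le K$. Since $\phi_q\ge0$ on $(0,1]$, each of these events, as well as $\mathcal B$, is increasing in the independent variables $\zeta_i$. Harris's inequality \cite{Harris} states that such events are positively correlated. Therefore
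$$P(\mathcal B\cap\mathcal E)\ge n^{-\theta-C\eps+o(1)},$$
with $C$ independent of $\eps$. By \eqref{T uniform} and Lemma \ref{L:linear}, we have $D>0$ on $(0,\infty)$ on the intersection of $\mathcal B\cap\mathcal E$ with an event of overwhelming probability. So $P_n\ge n^{-\theta-C\eps+o(1)}$. Letting $\eps\downarrow0$ in both bounds completes the proof.
\end{proof}

\section{Discussion}\label{S:discussion}

Sampling separates the examples of \cite{KNPW} into two groups. The L\'evy, chi-squared and Weibull ($k<1/(1-\log2)$) distributions pass true positive skewness on to their samples with probability tending to one. The skew-normal distribution does not, for any value of the shape parameter.

Under (C1)--(C3), discreteness is not the obstruction: by Lemma \ref{L:bounded}, with high probability $\hat\nu_p$ increases on any given bounded range of $p$. What can fail is the comparison of the two extremes. By Proposition \ref{P:basic}(b), $\hat\nu_p$ increases when the weight to its left is shared, in the sense of entropy, among more observations than the weight to its right. If the tails have comparable lengths, the outcome of this comparison remains random however large the sample is.

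\subsection{Judging true skewness from data}

One might declare a population truly positively skewed when its sample $p$-means increase for all $p>1$. For the uniform distribution, this rule gives a false positive with probability $n^{-\theta+o(1)}$. It is not consistent, however. For the skew-normal distribution with $\alpha=\sqrt3$, we have $\rho=2$, and between one third and one half of all large samples fail it. A decrease of $\hat\nu_p$ at very large $p$ is therefore only weak evidence against true skewness of the population.

\subsection{Cases not covered}

We have not treated heavy left tails or asymmetric distributions with $\rho=1$. When $\kappa=0$, $\rho<\infty$ and $f$ is not log-concave, we prove only the bounds of Theorem \ref{T:dichotomy}(b). For normal samples we prove $P_n\to0$ but give no rate. We do not know closed forms for $\pi_\kappa(\rho)$ or for $\theta$. The constant $\pi_0(1)$ is a natural one to compute first, since it bounds from below the limiting probability for every skew-normal distribution with $\alpha>0$.

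\end{document}
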